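# Sequential Interdiction with Unknown Packing Constraints: The Trade-off Between Accuracy, Budget and Learning Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *leader* with a single budget constraint repeatedly removes assets from a *follower*, who then maximizes a nonnegative linear profit over a downward-closed region. The leader knows nothing else about this region, and she observes the follower's optimal responses without noise. Suppose she may spend $\beta B$ per period and wants to hold the follower to $\alpha$ times the optimal value for budget $B$. For $n$ assets and $\delta=\max\{1/\alpha+1/\beta-1,0\}$, we prove that the minimax number of periods she needs is
$$\exp\big(\Theta(n\,\alpha\beta^2\delta^3)\big),$$
up to a factor polynomial in $n$. The hidden constants are absolute, so the result holds for all $n,\alpha,\beta\ge1$ simultaneously. The upper bound is attained by a deterministic policy that allows arbitrary removal costs and initially unknown assets, and that certifies its final decision. It bounds the number of periods, not the computation time. The lower bound holds for randomized policies, even when the follower solves a linear program with one uncertain constraint. The main tool is a rounding theorem for arbitrary distributions over interdiction plans.

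**Key words:** interdiction, bilevel programming, incomplete information, learning, time-stability, resource augmentation

## 1. Introduction

In an interdiction problem a *leader* spends a budget to disable parts of a system, and a *follower* then operates what remains as profitably as he can. In many such models the follower solves a packing problem, so a feasible plan stays feasible when some of its activities are cancelled. Knapsack, matching and clique interdiction are of this kind; see Caprara et al. (2013), Dinitz and Gupta (2013) and Fischetti et al. (2019). These models assume that the leader knows the follower's constraints. In adversarial applications she can often see what the follower does, but not what limits him.

Borrero, Prokopyev and Sauré (n.d., 2019) study repeated max-min problems of this type, building on Borrero et al. (2016). They measure a policy by its *time-stability*, the number of periods until it performs as well as a fully informed oracle. When the follower's objective is uncertain and his responses and their total costs are observed, their policies need at most linearly many periods in the number of activities. They also consider an uncertain constraint matrix. There, their bounds require that the leader observe coefficients or slacks, or that all constraints be equalities. They leave open what can be guaranteed from the responses alone. Later work treats weaker feedback (Yang et al. 2021) and asymmetric objectives (Borrero et al. 2022), again with uncertainty in the objective.

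With binary interdiction decisions, enumeration gives a finite bound, so the real question is how large the bound must be. We answer it for packing followers with a completely unknown feasible region and a leader with one budget constraint. Matching the oracle exactly turns out to take nearly $2^n$ periods for $n$ assets. We therefore let the leader lose a factor $\alpha\ge1$ in value and spend a factor $\beta\ge1$ more than the oracle. Put
$$\delta:=\max\Big\{\frac1\alpha+\frac1\beta-1,\;0\Big\},\qquad \rho:=\alpha\beta^2\delta^3. \tag{1}$$
Our main result, Theorem 1, places the minimax time-stability between $\frac12e^{n\rho/54}-1$ and $Cn^5e^{Cn\rho}$ for an absolute constant $C$. The parameters $\alpha$ and $\beta$ may depend on $n$ in any way.

Three boundary cases of this trade-off have counterparts in other models.

(i) The curve $1/\alpha+1/\beta=1$ arises from rounding convex relaxations. See Burch et al. (2003) and Chestnut and Zenklusen (2017) for interdiction with full information, and Hayrapetyan et al. (2005) for unbalanced cuts.

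(ii) For $\beta=1$, Theorem 1 gives a polynomial bound exactly when $\alpha=\Omega(\sqrt{n/\log n})$. Svitkina and Fleischer (2011) found this order for submodular minimization with a cardinality lower bound and value queries. Their algorithm relaxes the cardinality bound by a factor of two.

(iii) For $\alpha=1$, it suffices to try every member of a family that contains a superset of each affordable plan. Esmer et al. (2023) determine the exponential size of such families, and hence the query complexity with a membership oracle.

To the best of our knowledge, the complexity between these cases, and in particular its cubic dependence on $\delta$, was not known. The difficulty is in the upper bound. Earlier responses can leave the leader with a highly correlated family of candidate plans, and the follower can then concentrate his profit wherever it reveals least. We prove a rounding theorem (Theorem 2) that provides, for *every* such family, one decision under which *every* response discards enough candidates.

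Several of the tools are borrowed. Discarding a guaranteed fraction of the candidates is the halving principle of mistake-bound learning (Littlestone 1988). The proof of Theorem 2 decomposes a distribution through auxiliary random observations, as in Montanari (2008) and Eldan (2013). It analyzes each coordinate conditionally on the observations of the others, as is done in coding theory (Richardson and Urbanke 2008). The lower bound uses a hidden random set in the manner of Svitkina and Fleischer (2011).

Section 2 formulates the problem and states the main result. Section 3 presents the policies, Section 4 proves the lower bound, and Section 5 concludes. The rounding theorem is proved in the appendix.

## 2. Basic Model: Feasible-Region Uncertainty

The follower has a finite set $A$ of assets. Operating asset $i$ at level $y_i\ge0$ earns him $c_iy_i$, where $c_i\ge0$, and his feasible plans form a set $Y\subseteq\mathbb R_+^A$. Removing asset $i$ for one period costs the leader $r_i>0$, and we write $r(x):=\sum_{i\in x}r_i$. If she removes $x\subseteq A$, the follower earns
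$$v(x):=\max\{c^\top y:\ y\in Y,\ y_i=0\ \text{for all } i\in x\}.$$
An oracle with full information and budget $B\ge0$ attains
$$v^*:=\min\{v(z):\ z\subseteq A,\ r(z)\le B\}.$$
We call $z$ *affordable* if $r(z)\le B$, and we fix an optimal plan $z^*$. The leader and the follower interact in periods $t=0,1,2,\dots$ under the following assumptions.

**A1:** $Y$ is nonempty and compact. Setting any coordinates of a point of $Y$ to zero gives a point of $Y$.

**A2:** At time $t$ the leader knows $B$, a set $A^t\subseteq A$, and the values $c_i,r_i$ for $i\in A^t$. Initially she knows nothing about $Y$ beyond A1. The set $A^0$ may be empty.

**A3:** In every period she removes a set $x^t\subseteq A^t$ with $r(x^t)\le\beta B$.

Assumption A1 does not require convexity.

**Example 1.** In knapsack interdiction, $Y=\{y\in[0,1]^A:Fy\le f\}$ with $F,f\ge0$, possibly with integrality requirements. The coefficients, the right-hand sides and the number of rows may all be unknown. ∎

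**Example 2.** The set $Y$ may consist of the incidence vectors of any independence system. This covers vertex removal against a follower who selects a maximum-weight clique or stable set in an unknown graph. It also covers edge removal against a follower who selects a maximum-weight matching subject to unknown packing constraints. ∎

### 2.1. Feedback

The follower answers $x^t$ with an optimal solution $y^t$ of the problem defining $v(x^t)$. He may break ties in any history-dependent way. The leader observes $y^t$ and learns $c_i$ and $r_i$ for every asset that it uses, so
$$A^{t+1}=A^t\cup\{i:y^t_i>0\}.$$
She observes no constraint coefficient and no slack. In the terminology of Borrero et al. (n.d.), this is Response-Perfect feedback with an uncertain constraint matrix, except that our leader is not told which constraints exist.

### 2.2. Optimality Criteria

A policy $\pi$ maps histories to decisions satisfying A3, possibly at random. Its *time-stability* on an instance is
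$$\tau^\pi:=\min\{t:\ v(x^s)\le\alpha v^*\ \text{for all } s\ge t\},$$
with $\min\emptyset=\infty$. For $\alpha=\beta=1$ this is the criterion of Borrero et al. (n.d.). The minimax time-stability is
$$T(n,\alpha,\beta):=\inf_\pi\ \sup\ \mathbb E[\tau^\pi],$$
where the supremum is over all instances with $|A|\le n$ and all tie-breaking rules.

**THEOREM 1.** *There is an absolute constant $C$ such that, under A1–A3, for all integers $n\ge1$ and all real $\alpha,\beta\ge1$,*
$$\tfrac12\,e^{n\rho/54}-1\ \le\ T(n,\alpha,\beta)\ \le\ C\,n^5e^{Cn\rho},$$
*where $\rho$ is defined in (1).*

The upper bound is Proposition 1, and the lower bound is Proposition 3. Together they determine when polynomially many periods suffice.

**COROLLARY 1.** *Let $\alpha$ and $\beta$ be functions of $n$. Then $T(n,\alpha,\beta)$ is polynomially bounded if and only if $\alpha\beta^2\delta^3=O(\log n/n)$.*

Table 1 lists some special cases.

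| Regime | Exponent $n\rho$ | $T$ is polynomial if and only if |
|---|---|---|
| $\alpha,\beta$ fixed | $0$ or $\Theta(n)$ | $1/\alpha+1/\beta\le1$ |
| $\alpha,\beta$ bounded | $\Theta(n\delta^3)$ | $\delta=O((\log n/n)^{1/3})$ |
| No extra budget ($\beta=1$) | $n/\alpha^2$ | $\alpha=\Omega(\sqrt{n/\log n})$ |
| No loss in value ($\alpha=1$) | $n/\beta$ | $\beta=\Omega(n/\log n)$ |

*Table 1. Consequences of Theorem 1.*

## 3. Elimination Policies

Our policies do not try to estimate $Y$. They keep a list of plans that might still beat the leader's past decisions by a factor larger than $\alpha$, and they choose decisions that shorten this list. Throughout, $b:=1/\beta$.

### 3.1. Elimination and Rounding

**DEFINITION 1.** A response $y$ *eliminates* a plan $z$ if $\sum_{i\notin z}c_iy_i\ge c^\top y/\alpha$.

The leader can check this condition without knowing $Y$ or $v^*$.

**LEMMA 1.** *Let $y$ be a response to $x$ whose support lies in $N\subseteq A$. If $y$ eliminates $z^*\cap N$, then $v(x)\le\alpha v^*$.*

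*Proof.* Set the coordinates of $y$ in $z^*$ to zero. By A1 the result is feasible against $z^*$. Its profit is $\sum_{i\notin z^*\cap N}c_iy_i\ge c^\top y/\alpha=v(x)/\alpha$. ∎

Let $Z$ be a family of plans, and let $\mu$ be a probability distribution with support $Z$. For a distribution $\nu$ on $Z$, write $\nu(i\in z)$ for the probability that a plan drawn from $\nu$ contains $i$. Define
$$\chi(\nu):=\sum_{z\in Z}\frac{\nu(z)^2}{\mu(z)}.$$
This function is convex, and $\chi(\mu)=1$. By the Cauchy–Schwarz inequality,
$$\mu(D)\ge\nu(D)^2/\chi(\nu)\qquad\text{for all } D\subseteq Z. \tag{2}$$

**THEOREM 2.** *Let $0\le\theta<b\le1$, and put $a:=1-\theta$ and $d:=b-\theta$. Let $\mu$ be a distribution whose support $Z$ consists of affordable subsets of a set $N$ of $m\ge1$ assets. Then there are a set $x\subseteq N$ and a distribution $\nu$ on $Z$ such that*
$$r(x)\le B/b,\qquad \nu(i\in z)\le\theta\quad\text{for all } i\in N\setminus x, \tag{3}$$
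*and, with $C_0=10^7$,*
$$\chi(\nu)\le64\Big(m^2+\frac{b^2}{d^2}\Big)\exp\Big(C_0\,\frac{m\,d^3}{a\,b^2}\Big). \tag{4}$$

The proof is in Appendix A. The cube has the following informal explanation when $a$ and $b$ are fixed. Removing every asset with $\mu(i\in z)>\theta$ costs at most $B/\theta$, which exceeds $B/b$ by a fraction of order $d$. So only a fraction of order $d$ of the assets must be released. Their probabilities must be lowered by an amount of order $d$, and for independent coordinates each such change adds order $d^2$ to $\log\chi$. Theorem 2 shows that neither correlations nor unequal costs make the total worse by more than a constant factor.

### 3.2. The Upper Bound

**DEFINITION 2.** The *elimination policy* works in epochs. At the start of an epoch, let $N$ be the set of known assets, let $m=|N|$, and let $Z$ be the family of all affordable subsets of $N$. If $m\ge1$, put
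$$\varepsilon:=m^{-1/2},\qquad \theta_0:=\min\{1-1/\alpha,\ b\},\qquad \theta:=(1-\varepsilon)\theta_0.$$
Each period has three steps.

1. Let $\mu$ be uniform on $Z$. Choose $(x,\nu)$ minimizing $\chi(\nu)$ subject to (3), and remove $x$. If $m=0$, remove nothing.
2. If the response uses an asset outside $N$, start a new epoch. Otherwise, delete from $Z$ all plans that the response eliminates.
3. If $Z$ is now empty, stop, and repeat forever the decision with the smallest value observed so far.

Step 1 can be carried out by solving finitely many convex quadratic programs, which in general have exponential size.

**LEMMA 2.** *Let $|A|\le n$ and $K:=128\,n^2e^{4C_0(n\rho+1)}$. Every response supported in $N$ eliminates at least a fraction $1/(nK)$ of the current family $Z$.*

*Proof.* A response with zero profit eliminates every plan. So assume $c^\top y>0$, which implies $m\ge1$.

We first bound $\chi(\nu)$. Since $b-\theta_0=\delta$, the parameters of Theorem 2 satisfy
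$$\varepsilon b\le d\le\delta+\varepsilon b,\qquad a\ge\max\{1/\alpha,\ \varepsilon\}.$$
Hence $b^2/d^2\le m$ and
$$\frac{m\,d^3}{a\,b^2}\le\frac{4m\delta^3}{a\,b^2}+\frac{4m\varepsilon^3b}{a}\le4m\rho+4.$$
Theorem 2 now gives $\chi(\nu)\le K$.

Let $g(z):=\sum_{i\in z}c_iy_i/c^\top y$ and $D:=\{z\in Z:g(z)\le\theta_0\}$. Every plan in $D$ is eliminated, because $\theta_0\le1-1/\alpha$. The response is supported in $N\setminus x$, so (3) gives $\mathbb E_\nu[g]\le(1-\varepsilon)\theta_0$.

If $\theta_0>0$, Markov's inequality yields $\nu(D)\ge\varepsilon$. If $\theta_0=0$, then $\nu(D)=1$. In both cases (2) gives $\mu(D)\ge\varepsilon^2/K\ge1/(nK)$. ∎

**PROPOSITION 1.** *Under A1–A3, on every instance with $|A|\le n$, the elimination policy stops after $\xi$ periods, where*
$$\tau\le\xi\le512\,n^5e^{4C_0(n\rho+1)}.$$

*Proof.* An epoch starts with at most $2^n$ plans, and $2^n(1-1/(nK))^{n^2K}<1$. By Lemma 2, an epoch lasts at most $\lceil n^2K\rceil$ periods. Each new epoch follows the discovery of an asset, so there are at most $n+1$ epochs. Thus $\xi\le(n+1)\lceil n^2K\rceil\le4n^3K$.

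In the last epoch, $z^*\cap N$ initially belongs to $Z$, and it is eventually eliminated by a response supported in $N$. By Lemma 1, the decision of that period has value at most $\alpha v^*$. The decision repeated from period $\xi$ on is at least as good. ∎

The leader observes $\xi$, so she knows when her target has been reached. The policy does not need to know $n$.

### 3.3. An Efficient Policy When $1/\alpha+1/\beta<1$

In this range, threshold rounding can be combined with the classical perceptron argument (Novikoff 1962). We record the resulting policy because it needs only one Euclidean projection per period. It is not used in the proof of Theorem 1.

**PROPOSITION 2.** *Assume A1–A3 and $\gamma:=1-1/\alpha-1/\beta>0$. Let $k$ be the largest cardinality of an affordable set. Then some deterministic policy has $\tau\le\max\{1,\lceil k/\gamma^2\rceil\}$.*

*Proof.* Let $P:=\{p\in[0,1]^A:r^\top p\le B\}$ and $p^0:=0$. In period $t$, remove $x^t:=\{i:p^t_i\ge b\}$, which costs at most $\beta B$. If the response has zero profit, keep $x^t$ forever. Otherwise put $g^t_i:=c_iy^t_i/c^\top y^t$, and let $p^{t+1}$ be the projection of $p^t+\gamma g^t$ onto $P$. Projection onto $P$ keeps zero coordinates at zero, so only known assets are involved.

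Let $k_t$ be the largest cardinality of an affordable subset of $A^t$. Stop at the first $t\ge1$ with $t\gamma^2\ge k_t$, and repeat the best decision so far.

Suppose that $v(x^s)>\alpha v^*$ for all $s<t$. Let $u\in P$ be the incidence vector of $z^*\cap A^t$. Lemma 1 gives $(g^s)^\top u>1-1/\alpha=b+\gamma$. Also $(g^s)^\top p^s\le b$ and $\|g^s\|_2\le1$. Therefore
$$\|p^{s+1}-u\|_2^2\le\|p^s+\gamma g^s-u\|_2^2<\|p^s-u\|_2^2-\gamma^2.$$
Summing over $s<t$ gives $t\gamma^2<\|u\|_2^2\le k_t$, a contradiction. ∎

## 4. Lower Bound

The exponent in Proposition 1 cannot be improved by more than a constant factor. This remains true when the leader has much more information than A2 provides.

**PROPOSITION 3.** *For every randomized policy $\pi$ there is an instance with $n$ assets on which $\mathbb E[\tau^\pi]\ge\frac12e^{n\rho/54}-1$. This holds even if removal costs are one, all assets are known, and the follower solves a linear program that is known except for the coefficients of one constraint.*

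*Proof.* If $\delta>0$, then $\delta\le\min\{1/\alpha,1/\beta\}$ and $\min\{\alpha,\beta\}\le2$. It follows that $\rho\le4\delta$ in all cases. If $n\delta<3$, the claimed bound is therefore negative. So assume $n\delta\ge3$.

*The instances.* Put $\theta_0:=1-1/\alpha=b-\delta$. Choose an integer $k$ with
$$p:=k/n\in[\theta_0+\delta/3,\ \theta_0+2\delta/3].$$
Let $r_i=1$ for all $i$ and $B=k$, and set
$$s:=n-\lfloor\beta k\rfloor\ge n\beta\delta/3,\qquad \ell:=\lceil s/\alpha\rceil-1.$$
Since $\alpha\ell<s$, we can fix $\eta\in(0,1)$ with $\alpha(1+\eta)(\ell+\eta s)<s$. Fix distinct profits $c_i\in[1,1+\eta]$. For each set $z$ of $k$ assets, define
$$Y_z:=\Big\{y\in[0,1]^n:\ \sum_iy_i\le s,\quad \sum_{i\notin z}y_i+\eta\sum_{i\in z}y_i\le\ell+\eta s\Big\}.$$
The leader is told everything except $z$, which is drawn uniformly at random. In the instance $Y_z$,
$$v^*\le v(z)\le(1+\eta)(\ell+\eta s)<s/\alpha.$$

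*One period.* Every decision $x$ allowed by A3 leaves at least $s$ assets. Let $R(x)$ be the $s$ most profitable of them. Without the uncertain constraint, the incidence vector of $R(x)$ is the unique optimal response.

Call $x$ *revealing* if $|R(x)\setminus z|>\ell$. If $x$ is not revealing, this incidence vector belongs to $Y_z$. It is then the unique response, and $v(x)\ge s>\alpha v^*$.

If $x$ is revealing, then $|R(x)\cap z|\le\theta_0s$. For fixed $x$, the variable $|R(x)\cap z|$ is hypergeometric with $s$ draws and success fraction $p>\theta_0$. By Hoeffding (1963, Theorems 1 and 4), the probability that it is at most $\theta_0s$ is at most $e^{-s\,\mathrm{KL}(\theta_0\|p)}$, where KL is the binary relative entropy. For $u\in[\theta_0,p]$ we have $u(1-u)\le1/(\alpha\beta)$, so
$$\mathrm{KL}(\theta_0\|p)=\int_{\theta_0}^p\frac{u-\theta_0}{u(1-u)}\,du\ge\frac{\alpha\beta\delta^2}{18}.$$
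Thus a fixed decision is revealing with probability at most $P_0:=e^{-n\rho/54}$.

*Many periods.* Fix the random seed of the policy. Let $\bar x^0,\bar x^1,\dots$ be its decisions when each $\bar x^t$ is answered by $R(\bar x^t)$, extending the policy arbitrarily to impossible histories. This sequence does not depend on $z$.

The actual run follows this sequence up to its first revealing decision, and all earlier decisions miss the target $\alpha v^*$. Hence $\tau^\pi<t$ requires one of $\bar x^0,\dots,\bar x^{t-1}$ to be revealing. This has probability at most $tP_0$. Averaging over $z$ and the seed,
$$\mathbb E[\tau^\pi]\ge\sum_{t\ge1}\max\{1-tP_0,0\}\ge\frac1{2P_0}-1.$$
Some $z$ attains at least this average. ∎

**REMARK 1.** For $\alpha=\beta=1$, use the same construction with $k=\lfloor n/2\rfloor$. A decision is then revealing for exactly one $z$, so every policy needs $\frac12\binom n{\lfloor n/2\rfloor}-1$ periods in expectation on some instance. These instances belong to the matrix model of Borrero et al. (n.d., Section 4), with the uncertain coefficients in the box $[\eta,1]^n$. Their Proposition 5 gives time-stability at most $n$ when the coefficients of the operated assets are observed. The gap between observing coefficients and observing only responses is therefore exponential.

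## 5. Conclusions

For a leader with one budget constraint and a follower with an unknown downward-closed region, the difficulty of learning from exact responses is governed by the single quantity $n\alpha\beta^2\delta^3$. Up to a constant in the exponent and a polynomial factor, an arbitrary unknown region with undiscovered assets and unequal costs is no harder than a linear program with one uncertain row.

Three questions remain open here. First, the constants in our two exponents are far apart, and we have not determined the exact exponential rate. Second, the elimination policy takes exponential time per period, and we do not know whether the total computation can be made comparable to the number of periods. Third, Theorem 2 trades the cost of one asset against that of another, so its proof does not extend to arbitrary systems of upper-level constraints.

## Appendix A: Proof of Theorem 2

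Write $\bar\rho:=d^3/(ab^2)$. We first prove an auxiliary lemma and then treat three cases that together cover all parameters.

### A.1. Auxiliary Signals

We obtain $\nu$ as a posterior distribution in an artificial experiment. The signals in this experiment are only a device of the proof, and the leader never observes them.

Let $\mu_0$ be a distribution on $Z$, and let $L\subseteq N$. For each $i\in L$, fix a function $\zeta_i:Z\to\{0,1\}$ and two signal distributions $P_i^0$ and $P_i^1$. Suppose that $P_i^1$ has density $\Lambda_i$ with respect to $P_i^0$, and that
$$\int\Lambda_i^2\,dP_i^0\le e^{\kappa_i}.$$
Draw $z$ from $\mu_0$, and then draw independent signals $o_i\sim P_i^{\zeta_i(z)}$ for $i\in L$. Let $\nu_o$ be the conditional distribution of $z$ given $o=(o_i)_{i\in L}$. Then $\mathbb E[\nu_o]=\mu_0$. Write $o_{-i}$ for the signals other than $o_i$, and put
$$V:=\sum_{z\in Z}\frac{\mu_0(z)^2}{\mu(z)}\exp\Big(\sum_{i\in L}\kappa_i\zeta_i(z)\Big).$$

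**LEMMA 3.**

(i) *Every set of signal vectors with probability at least $\epsilon>0$ contains some $o$ with $\chi(\nu_o)\le V/\epsilon^2$.*

(ii) *For $i\in L$, let $q_i:=\Pr(\zeta_i=1\mid o_{-i})$. Then $\mathbb E[q_i]=\mu_0(\zeta_i=1)$. Given $o_{-i}$, the signal $o_i$ has distribution $(1-q_i)P_i^0+q_iP_i^1$, and*
$$\nu_o(\zeta_i=1)=\frac{q_i\Lambda_i(o_i)}{1-q_i+q_i\Lambda_i(o_i)}.$$

*Proof.* Let $Q$ be the product of the distributions $P_i^0$, and let
$$f(z,o):=\mu_0(z)\prod_{i\in L:\ \zeta_i(z)=1}\Lambda_i(o_i).$$
The vector $o$ has density $f(o):=\sum_zf(z,o)$ with respect to $Q$, and $\nu_o(z)=f(z,o)/f(o)$. By Jensen's inequality,
$$\mathbb E\sqrt{\chi(\nu_o)}=\int\Big(\sum_z\frac{f(z,o)^2}{\mu(z)}\Big)^{1/2}dQ\le\Big(\sum_z\int\frac{f(z,o)^2}{\mu(z)}\,dQ\Big)^{1/2}\le\sqrt V.$$
On a set of probability at least $\epsilon$, the conditional mean of $\sqrt{\chi(\nu_o)}$ is thus at most $\sqrt V/\epsilon$. This proves (i). Part (ii) is Bayes' rule, because $o_i$ is independent of $o_{-i}$ given $\zeta_i$. ∎

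By part (ii), all correlations with other assets enter through the single number $q_i$. We will design signals that work for every value of this number.

We also use a trivial solution. Let $x$ be a most likely plan under $\mu$, and let $\nu$ be the point mass at $x$. Then (3) holds and $\chi(\nu)\le2^m$.

### A.2. The Case $d\ge b/20$

Here $b\le8000\bar\rho$, so it suffices to obtain $\chi(\nu)\le e^{2bm}$. If $b>1/2$, the trivial solution does so.

Suppose $b\le1/2$, and start with $\nu=\mu$. While some asset has $0<\nu(i\in z)<b$, condition $\nu$ on the event $i\notin z$. There are at most $m$ steps, and each keeps at least a fraction $1-b$ of the mass. The final $\nu$ is $\mu$ conditioned on an event of probability at least $(1-b)^m$. Hence $\chi(\nu)\le(1-b)^{-m}\le e^{2bm}$.

Let $x:=\{i:\nu(i\in z)\ge b\}$. Then $r(x)\le\mathbb E_\nu[r(z)]/b\le B/b$, and $\nu(i\in z)=0$ for all $i\notin x$.

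### A.3. The Case $d\le\min\{a,b\}/20$

Put
$$h:=\min\{a,b\},\qquad \sigma:=d/b,\qquad \lambda:=d/h.$$
Then $\sigma,\lambda\le1/20$ and $\theta=b(1-\sigma)>0$.

**Step 1: The signals.** Each signal is binary. Asset $i$ is *flagged* with probability $\phi:=3\sigma$ if $i\in z$, and with probability $\phi':=\phi(1+5\lambda)\le3/16$ if $i\notin z$.

Let $\zeta_i$ be the indicator of $i\in z$ if $b\le a$, and the indicator of $i\notin z$ otherwise. Let $\phi_0\in\{\phi,\phi'\}$ be the flag probability when $\zeta_i=0$. Then
$$\int\Lambda_i^2\,dP_i^0=1+\frac{(5\lambda\phi)^2}{\phi_0(1-\phi_0)}\le1+\frac{16}{13}\cdot75\,\sigma\lambda^2\le e^\kappa,\qquad \kappa:=100\,\sigma\lambda^2.$$

**Step 2: The assets that receive signals.** For $L\subseteq N$, define
$$W(L):=\sum_z\mu(z)e^{-\kappa\sum_{i\in L}\zeta_i(z)},\qquad \mu_L(z):=\frac{\mu(z)\,e^{-\kappa\sum_{i\in L}\zeta_i(z)}}{W(L)}.$$
Start with $L=\emptyset$. While some $i\notin L$ has $\mu_L(\zeta_i=1)\le2h$, add it to $L$. By Jensen's inequality, each addition multiplies $W(L)$ by at least $e^{-2h\kappa}$. Since $h\ge ab$, we have $2h\kappa=200d^3/(bh)\le200\bar\rho$.

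Apply Lemma 3 with the final set $L$ and with $\mu_0:=\mu_L$. By the definition of $\mu_L$,
$$\chi(\mu_0)\le V=1/W(L)\le e^{200m\bar\rho}. \tag{A-1}$$

Put $p_i:=\mu_0(i\in z)$, so that $\sum_ir_ip_i\le B$. The stopping rule gives $p_i>2b$ for all $i\notin L$ if $b\le a$. Otherwise it gives $p_i<1-2a<\theta$ for all $i\notin L$. Define
$$\bar x:=\{i:p_i>\theta\},\qquad x(o):=\{i:\nu_o(i\in z)>\theta\}.$$
In both situations,
$$\mathbf 1[i\in\bar x]\le p_i/(2b)\qquad\text{for all } i\notin L. \tag{A-2}$$
The pairs $(\bar x,\mu_0)$ and $(x(o),\nu_o)$ satisfy the second condition in (3). It remains to meet the budget.

**Step 3: A bound for one asset.** We claim that
$$\Pr(i\in x(o))\le\frac{p_i}{b+d}\qquad\text{for all } i\in L. \tag{A-3}$$
Condition on $o_{-i}$, and let $q:=\Pr(i\in z\mid o_{-i})$. Write $\mathrm{odds}(u):=u/(1-u)$. A flag divides the odds of $i\in z$ by $1+5\lambda$. The absence of a flag multiplies them by
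$$\frac{1-\phi}{1-\phi'}=1+\frac{5\lambda\phi}{1-\phi'}\le1+\lambda.$$
Using $0.95h\le\theta\le b$ and $\lambda\le1/20$, we also have
$$\frac{\mathrm{odds}(\theta)}{\mathrm{odds}(\theta-d)}\ge\Big(1+\frac db\Big)\Big(1+\frac da\Big)\ge1+\lambda,$$
$$\frac{\mathrm{odds}(b+d)}{\mathrm{odds}(\theta)}=\Big(1+\frac{2d}\theta\Big)\frac a{a-2d}\le(1+2.25\lambda)^2\le1+5\lambda.$$
There are three possibilities.

- If $q\le\theta-d$, the posterior is at most $\theta$ for either signal, so $i\notin x(o)$.
- If $\theta-d<q\le b+d$, a flag brings the posterior to at most $\theta$. A flag has probability at least $3\sigma$. Hence $i\in x(o)$ with probability at most $1-3\sigma\le(\theta-d)/(b+d)\le q/(b+d)$.
- If $q>b+d$, then $q/(b+d)>1$.

In each case $\Pr(i\in x(o)\mid o_{-i})\le q/(b+d)$. Since $\mathbb E[q]=p_i$, this proves (A-3).

**Step 4: The budget.** We show that every asset satisfies
$$\tfrac14\mathbf 1[i\in\bar x]+\tfrac34\Pr(i\in x(o))\le\Big(1-\frac\sigma4\Big)\frac{p_i}b. \tag{A-4}$$
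For $i\in L$, use $\mathbf 1[i\in\bar x]\le p_i/\theta$ and (A-3). The left side is at most $p_i/b$ times
$$\frac1{4(1-\sigma)}+\frac3{4(1+\sigma)}=\frac{1-\sigma/2}{1-\sigma^2}\le1-\frac\sigma4.$$
For $i\notin L$, Markov's inequality and $\mathbb E[\nu_o]=\mu_0$ give $\Pr(i\in x(o))\le p_i/\theta$. With (A-2), the left side is at most $p_i/b$ times
$$\frac18+\frac3{4(1-\sigma)}<0.92<1-\frac\sigma4.$$

Multiplying (A-4) by $r_i$ and summing gives
$$\tfrac14r(\bar x)+\tfrac34\mathbb E[r(x(o))]\le(1-\sigma/4)B/b.$$
If $r(\bar x)\le B/b$, the pair $(\bar x,\mu_0)$ satisfies (3), and it satisfies (4) by (A-1).

Otherwise $\mathbb E[r(x(o))]\le(1-\sigma/3)B/b$. By Markov's inequality, $r(x(o))\le B/b$ with probability at least $\sigma/3$. Lemma 3(i) provides such an $o$ with
$$\chi(\nu_o)\le9(b/d)^2e^{200m\bar\rho}.$$
The pair $(x(o),\nu_o)$ then satisfies (3) and (4).

### A.4. The Case $a/20<d<b/20$

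Here $a^2\le8000\bar\rho$. Since $8000\cdot1024\le C_0$, it suffices to find $x$ and $\nu$ with
$$r(x)\le B,\qquad \nu(i\notin z)\ge a\ \text{ for all } i\notin x,\qquad \chi(\nu)\le64m^2e^{1024ma^2}. \tag{A-5}$$
If $a>1/12$, the trivial solution works. So assume $a\le1/12$.

**Step 1: Normalizing the costs.** Let
$$H:=\{i:\mu(i\notin z)\ge1/4\},\qquad M:=\min_{z\in Z}r\big(N\setminus(z\cup H)\big).$$
If $S\subseteq N\setminus H$ has $r(S)\ge M$, then $x:=N\setminus(H\cup S)$ is affordable. Indeed, for a plan $z$ attaining $M$,
$$r(x)\le r(N\setminus H)-M=r(z\setminus H)\le B.$$
If $M=0$, we are done with $S=\emptyset$ and $\nu=\mu$.

Otherwise put $w_i:=\min\{r_i/M,1\}$. Then $w(S)\ge1$ if and only if $r(S)\ge M$. For each $z\in Z$, choose an inclusion-minimal set $U(z)\subseteq N\setminus(z\cup H)$ with $w(U(z))\ge1$. By minimality, $w(U(z))\le2$. Let $\zeta_i$ be the indicator of $i\in U(z)$. By the definition of $H$, we have $\mu(\zeta_i=1)<1/4$ for every $i$.

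**Step 2: Releasing half of the required weight.**

*Claim. If $J\subseteq N\setminus H$ and $\mathbb E_\mu[w(U(z)\cap J)]\ge3/4$, then there are a set $S\subseteq J$ and a distribution $\nu$ on $Z$ with*
$$w(S)\ge\tfrac12,\qquad \nu(\zeta_i=1)\ge3a\ \text{ for all } i\in S,\qquad \chi(\nu)\le64m^2e^{1024ma^2}.$$

To prove the claim, we apply Lemma 3 with $L=J$ and $\mu_0=\mu$. Let $P_i^0$ be uniform on $[0,1]$, and put
$$\eta_i:=\frac1{8mw_i},\qquad \psi_i(u):=\frac{8a}{u+\eta_i}.$$
Let $u_i$ be the largest number in $[0,1]$ with $\int_0^{u_i}\psi_i\le1$, and let $\omega_i:=1-\int_0^{u_i}\psi_i$. Define
$$\Lambda_i(u):=\psi_i(u)\mathbf 1[u\le u_i]+\omega_i.$$
This is a nonincreasing probability density on $[0,1]$, and $\omega_i=0$ unless $u_i=1$. Moreover,
$$\int_0^1\Lambda_i^2=\int_0^{u_i}\psi_i^2+2\omega_i(1-\omega_i)+\omega_i^2\le\frac{64a^2}{\eta_i}+1.$$
We may therefore take $\kappa_i=512ma^2w_i$. Since $w(U(z))\le2$, this gives $V\le e^{1024ma^2}$.

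Let $S(o):=\{i\in J:\nu_o(\zeta_i=1)\ge3a\}$. Fix $i\in J$, condition on $o_{-i}$, and suppose that $q_i\ge\eta_i$. The event $o_i\le\min\{q_i,u_i\}$ has conditional probability at least $q_i$:

- If $q_i\le u_i$, both $P_i^0$ and $P_i^1$ give mass at least $q_i$ to $[0,q_i]$, because $\Lambda_i$ is nonincreasing.
- If $q_i>u_i$, then $u_i<1$, so $P_i^1$ gives mass one to $[0,u_i]$. This distribution has weight $q_i$ in the mixture.

On this event $\Lambda_i(o_i)\ge8a/(q_i+\eta_i)\ge4a/q_i$. By Lemma 3(ii),
$$\nu_o(\zeta_i=1)\ge\frac{4a}{1+4a}\ge3a.$$
Thus $\Pr(i\in S(o)\mid o_{-i})\ge q_i-\eta_i$ for every value of $q_i$. Taking expectations and summing,
$$\mathbb E[w(S(o))]\ge\frac34-\sum_{i\in J}w_i\eta_i\ge\frac58.$$
Since $w(S(o))\le m$, the event $w(S(o))\ge1/2$ has probability at least $1/(8m)$. Lemma 3(i) now proves the claim.

**Step 3: Combining two solutions.** Apply the claim to $J=N\setminus H$, obtaining $(S_1,\nu_1)$. If $w(S_1)\ge1$, put $S_2:=\emptyset$ and $\nu_2:=\mu$. Otherwise
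$$\mathbb E_\mu[w(U(z)\cap S_1)]\le w(S_1)/4<1/4,$$
so the claim applies to $J=N\setminus(H\cup S_1)$ and yields $(S_2,\nu_2)$. In both cases $w(S_1\cup S_2)\ge1$.

Set
$$x:=N\setminus(H\cup S_1\cup S_2),\qquad \nu:=\tfrac13(\mu+\nu_1+\nu_2).$$
By Step 1, $r(x)\le B$. For $i\in H$ we have $\nu(i\notin z)\ge1/12\ge a$. For $i\in S_j$ we have $\nu(i\notin z)\ge\nu_j(\zeta_i=1)/3\ge a$. The bound on $\chi(\nu)$ follows from the convexity of $\chi$. This establishes (A-5) and completes the proof of Theorem 2. ∎
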